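# Lossless Distributed Multitask Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when, in distributed multi-task regression, $O(p)$ numbers from each machine let a central node reproduce the output distribution of every centralized method. There are $m$ tasks with $n$ samples each, a shared support of size $s$ among $p$ variables, and Gaussian designs with known covariances. With one round of communication, the sample size threshold is $s^2(m+\log^2p)$. Below it, a machine must send nearly as many bits as its raw data. A second round lowers the threshold to $s^2(\sqrt{m\log p}+\log^2p)$, and for polynomially growing $s$ no number of rounds lowers it further.

## 1 Introduction

Regression tasks that share a support are learned better together than separately. Wang, Kolar and Srebro [2015] showed that this benefit survives when each task is stored on its own machine. In their method, DSML, each worker sends one debiased lasso vector to a master, which thresholds the rows of the resulting matrix. With $O(p)$ numbers per worker in place of $O(np)$, DSML attains the error rate of the centralized group lasso.

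The group lasso is only one thing to do with pooled data. An analyst might prefer another penalty, tune by cross-validation, compute a posterior or report confidence sets, and might decide after the messages have been sent. This raises a question: *when are short messages as good as the pooled data for all purposes at once?*

We call a protocol *lossless* if the master can generate a synthetic data set whose law is asymptotically that of the real one, whatever the coefficients. Any centralized method can then be run unchanged on the synthetic data. We find the sample size at which this becomes possible, including logarithmic factors.

Two features of the answer come from having many tasks. First, the master can use the shared support while decoding, so that $m$ and $\log^2p$ add rather than multiply. Second, sending a support set back to the workers and listening once more reduces $m$ to $\sqrt{m\log p}$. Table 1 summarizes the protocols, and Table 2 gives the matching lower bounds.

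| Approach | Rounds | Numbers per worker | Sample size | Reproduces |
|---|---|---|---|---|
| Centralized | 1 | $O(np)$ | any | every method |
| DSML | 1 | $O(p)$ | $n\gtrsim \frac{ms^2\log^2p}{m+\log p}$ | group lasso rates |
| Algorithm 1 | 1 | $O(p)$ | $n\gg s^2(m+\log^2p)$ | every method |
| Algorithm 2 | 2 | $O(p)$ | $n\gg s^2(\sqrt{m\log p}+\log^2p)$ | every method |

*Table 1: Guarantees. The last two rows use the model of Section 3, which is more restrictive than the model for DSML.*

| Rounds | Sample size | Bits per worker that do not suffice |
|---|---|---|
| 1 | $n\ll s^2m$, with $m\to\infty$ | $o(np)$ |
| any | $n\ll s^2\sqrt{m\log p}$ | $sp^{1-\eta}$ |
| any | $n\ll s^2\log^2p$ | $np^{1-\eta}$ |

*Table 2: Lower bounds for arbitrary protocols, for every fixed $\eta>0$.*

## 2 Distributed Learning and Sufficiency

Most work on distributed sparse regression fixes an estimation problem and tries to match its centralized rate. For a single source distribution, this can be done by averaging debiased estimators [Lee et al., 2015] or by exchanging gradients over several rounds [Wang et al., 2016]. For different tasks, DSML was followed by Maity et al. [2019] and by Knight and Duan [2023], who work from summary statistics. Closest to our goal is the method of Cai, Liu and Xia [2019]. It is asymptotically equivalent to a particular pooled penalized estimator, and each site sends a $p\times p$ Hessian.

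Communication lower bounds also usually concern a fixed problem, such as estimating a mean [Braverman et al., 2016] or detecting a correlation [Dagan and Shamir, 2018]. Acharya et al. [2022] show that interaction helps in sparse estimation.

A different tradition compares experiments over all decision problems [Le Cam, 1964]. Hayashi and Tan [2016] find the bit length of approximately sufficient statistics in fixed dimension. Axelrod et al. [2022] use the same total variation criterion for enlarging a sample. Equivalence to Gaussian shift models is known for density estimation [Nussbaum, 1996] and nonparametric regression with random design [Reiß, 2008]. For one sparse regression, Ingster et al. [2010] obtain the detection boundary of the sequence model under $s\log p=o(\sqrt n)$. Kolar et al. [2011] use the sequence model as an idealization of multi-task regression.

We combine Le Cam's criterion with a communication budget. To our knowledge, the dependence on the number of tasks, the effect of interaction, and lower bounds against arbitrary messages have not been studied for this criterion in high dimensions.

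Several of our tools are borrowed. Converting two halves of a sample in turn, each localized by the other, is Nussbaum's device. Resampling given an approximately sufficient statistic appears in Barber and Janson [2022]. Bounding the bias of a selection by its description length is the principle of Russo and Zou [2016].

## 3 Preliminaries

Worker $t$ holds $D_t=(X_t,y_t)$, where
$$y_t=X_t\beta_t+\epsilon_t,\qquad \epsilon_t\sim N(0,I_n),\qquad t=1,\dots,m .$$
The $n$ rows of $X_t$ are i.i.d. $N(0,\Sigma_t)$, and all designs and noises are independent. Each $\Sigma_t$ is known and has eigenvalues in $[1/K,K]$.

Let $B=[\beta_1,\dots,\beta_m]$, let $S$ index its nonzero rows, and let $P_B$ be the law of $D=(D_1,\dots,D_m)$. The parameter set is
$$\Theta=\{B:\ |S|\le s,\ \max_t\|\beta_t\|_2\le R\}.$$
Throughout,
$$n^2\le p\le n^\alpha,\qquad m\le p,\qquad 2\le s\le n,$$
and $n$ is a multiple of four. The numbers $K,R\ge1$ and $\alpha$ are fixed, and constants $c,C$ depend only on them. Limits are taken as $n\to\infty$, and $x\ll y$ means $x/y\to0$. We write
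$$L=\log p,\qquad \psi=\sqrt{mL}+L^2 .$$

In each round of a *protocol*, every worker sends a bit string of prescribed length. The string may depend on the worker's data, on public randomness $\omega$, and on all messages of earlier rounds. Each worker sends at most $b$ bits in total. From $\omega$ and the transcript $\Pi$, the master outputs a data set $D'$. The *deficiency* of the protocol is
$$\sup_{B\in\Theta}\ \mathrm{TV}\big(\mathcal L_B(D'),P_B\big).$$
Let $\Delta_1(b)$, $\Delta_2(b)$ and $\Delta_\infty(b)$ be its infimum over protocols with one, two and any number of rounds.

Suppose the deficiency is $\Delta$. Then running any method on $D'$ in place of $D$ changes its risk by at most $\Delta$, for every $B\in\Theta$ and every loss with values in $[0,1]$.

## 4 Methodology

The one-round protocol uses four operations. We omit the task index where possible.

**Debiasing.** Given a batch $(X,y)$ of $k$ samples and a pilot $a\in\mathbb R^p$, let
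$$\mathrm{Deb}(X,y;a)=a+\frac{\Sigma^{-1}X^Tr}{\sqrt k\,\|r\|_2},\qquad r=y-Xa .$$
This is the usual debiasing step [Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014], with a normalized residual.

**Encoding.** The map $\mathrm{Enc}$ splits $2k$ samples into halves $D^1,D^2$.

1. Fit the lasso $\hat\beta$ on $D^1$, with penalty $C\sqrt{L/k}$, and set $Z^2=\mathrm{Deb}(D^2;\hat\beta)$.
2. Hard threshold $Z^2$ at $4\sqrt{KL/k}$ to get $a$, and set $Z^1=\mathrm{Deb}(D^1;a)$.
3. Return $(Z^1+Z^2)/2$.

**Synthesis.** The map $\mathrm{Syn}(Z;a)$ reverses debiasing and returns $k=n/2$ samples. Draw $r\in\mathbb R^k$ and $\Xi\in\mathbb R^{k\times p}$, both *standard*, meaning that all entries are independent $N(0,1)$. With $u=r/\|r\|_2$, return
$$X=\sqrt k\,u(Z-a)^T\Sigma+(I-uu^T)\,\Xi\,\Sigma^{1/2},\qquad y=Xa+r .$$

**Group thresholding.** The map $\mathrm{Thr}$ sets to zero each row of a $p\times m$ matrix whose $\ell_4$ norm is at most
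$$\Lambda=\sqrt{2K/n}\,\big((3m)^{1/4}+2\sqrt L\big).$$
DSML thresholds the $\ell_2$ norm. We use $\ell_4$ because synthesis pays for the fourth power of each task's pilot error.

> **Algorithm 1: One round.**
>
> **Workers:** Send $Z_t=\mathrm{Enc}(D_t)$.
>
> **Master:**
> 1. Draw standard vectors $g_t$ and set $Z_t^\pm=Z_t\pm\Sigma_t^{-1/2}g_t/\sqrt n$.
> 2. Compute $[a_1,\dots,a_m]=\mathrm{Thr}[Z_1^+,\dots,Z_m^+]$ and $D_t^-=\mathrm{Syn}(Z_t^-;a_t)$.
> 3. Compute $[a_1',\dots,a_m']=\mathrm{Thr}[\mathrm{Enc}(D_1^-),\dots,\mathrm{Enc}(D_m^-)]$ and $D_t^+=\mathrm{Syn}(Z_t^+;a_t')$.
> 4. Output $D_t'=(D_t^-,D_t^+)$ for every $t$.

**Extension to two rounds.** With a second round, the master can request the important columns of each design. For $T\subseteq[p]$, let $\Sigma_{T^c|T}$ be the conditional covariance of the other variables given those in $T$, and put
$$\tilde X=\big(X_{T^c}-X_T\Sigma_{TT}^{-1}\Sigma_{TT^c}\big)\Sigma_{T^c|T}^{-1/2}.\tag{1}$$
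Let $P_T$ project onto the column span of $X_T$. Let $V$ be an orthonormal basis of $\mathrm{span}\{y,(I-P_T)y\}$, so $V$ has at most two columns.

> **Algorithm 2: Two rounds.**
>
> **Workers:** For every $j$, send $\zeta_{tj}=(\Sigma_t^{-1}X_t^Ty_t)_j\big/\big(\|y_t\|_2\sqrt{(\Sigma_t^{-1})_{jj}}\big)$.
>
> **Master:** Broadcast $\hat S=\{j:\sum_t\zeta_{tj}^4>3m+C_0\psi\}$, replaced by $\emptyset$ if it has more than $n/2$ elements.
>
> **Workers:** With $T=\hat S$, send $y_t$, $X_{t,T}$, $V_t$ and $V_t^T\tilde X_t$.
>
> **Master:** Set $\tilde X_t'=V_t(V_t^T\tilde X_t)+(I-V_tV_t^T)\Xi_t$ with $\Xi_t$ standard. Keep $y_t$ and $X_{t,T}$, and obtain the other columns by inverting (1).

Here $C_0$ is a large absolute constant.

**Finite precision.** Each transmitted number is clipped to $[-p,p]$ and rounded to a multiple of $p^{-10}$. The master adds independent $N(0,p^{-6})$ noise to each received number in Algorithm 1, and to each output number in Algorithm 2. Both algorithms use $O(p\log p)$ bits per worker, run in polynomial time, and do not need to know $s$.

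## 5 Theoretical Analysis

We begin with the guarantees for the two protocols. The theorems are proved in the appendix.

**Theorem 1.** *Algorithm 1 has deficiency at most $C\sqrt{s^2(m+\log^2p)/n}$.*

**Theorem 2.** *Algorithm 2 has deficiency at most $C\sqrt{s^2(\sqrt{m\log p}+\log^2p)/n}$.*

For comparison, DSML matches the group lasso rates when $n\gtrsim ms^2L^2/(m+L)$. For $L\le m\le L^2$, this threshold and that of Theorem 1 both have order $s^2L^2$. In that range, the scale at which DSML matches one method is already the scale at which all methods can be matched. Theorem 2 extends the range to $m\le L^3$. Decoding the tasks separately, with single-task pilots, would give only the condition $n\gg ms^2L^2$.

Every term in these bounds is needed.

**Theorem 3.** *Let $\Sigma_t=I$ for all $t$, and fix $\eta>0$.*

*(a) If $m\to\infty$, $n\ll s^2m$ and $b=o(np)$, then $\Delta_1(b)\to1$.*

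*(b) If $n\ll s^2\sqrt{m\log p}$ and $b\le sp^{1-\eta}$, then $\Delta_\infty(b)\to1$.*

*(c) If $n\ll s^2\log^2p$ and $b\le np^{1-\eta}$, then $\Delta_\infty(b)\to1$.*

Parts (a) and (b) come from a concrete decision problem: given the support, choose some contrasts in each task and estimate them. The sample correlations tell a centralized analyst which contrasts happen to be measured best. Short messages cannot carry these correlations unless the workers know where to look. Feedback can tell them, except for rows too weak to be located from all tasks together.

Part (c) uses a different effect. Given the response, the relevant columns of a design are slightly negatively correlated. A master who is unsure of the support cannot imitate this.

**Corollary 4.** *Let $\Sigma_t=I$ and $Cp\log p\le b\le p\,n^{o(1)}$. Then*
$$\Delta_1(b)\to\begin{cases}0,& n\gg s^2(m+\log^2p),\\ 1,& n\ll s^2(m+\log^2p).\end{cases}$$
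*If also $s\ge n^{a}$ for a fixed $a>0$, then*
$$\Delta_2(b),\ \Delta_\infty(b)\to\begin{cases}0,& n\gg s^2(\sqrt{m\log p}+\log^2p),\\ 1,& n\ll s^2(\sqrt{m\log p}+\log^2p).\end{cases}$$

*Proof.* The limits $0$ follow from Theorems 1 and 2. For the limits $1$, pass to a subsequence on which $s^2L^2/n$ either diverges or stays bounded. In the first case apply Theorem 3(c) with small $\eta$. In the second case $m\to\infty$, and we apply (a), or (b) with $\eta<a/\alpha$. ∎

The same proof gives the one-round statement for all budgets up to $np^{1-\eta}$. So in one round, a budget almost as large as the data has the same threshold as a single vector.

These limits do not come from unknown covariance, which causes the $\sqrt n$ sparsity barrier for confidence intervals [Cai and Guo, 2017]. With known covariance, single coordinates of the debiased lasso are asymptotically normal for $s=o(n/\log^2p)$ [Javanmard and Montanari, 2018], far beyond the range where short messages can be lossless.

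## 6 Discussion

We found the sample sizes at which nearly linear communication can replace pooled data in shared-support regression. For polynomially growing sparsity, a second round lowers the order of the threshold exactly when $m\gg\log^3p$, and further rounds do not lower it. The lower bounds concern matching all centralized methods. They do not say that a particular estimation rate deteriorates.

Our protocols rely on Gaussian designs with known covariances and known noise level. With unknown covariances, one would first need a criterion that treats them as nuisance parameters. We also leave open the exact interactive cost when $s^2\log^2p\ll n\ll s^2\sqrt{m\log p}$. There it lies between $sp^{1-o(1)}$ bits and the size of the data.

# Appendix

The facts (K1)–(K9) are stated in Appendix E. We write $H$ for Hellinger distance and assume $n$ is large.

## A Proof of Theorem 1

We first set up a decomposition used in all the proofs. Let $X\in\mathbb R^{k\times d}$ and $\epsilon$ be independent and standard, and let $r=X\gamma+\epsilon$. Put
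$$\delta=\|\gamma\|_2,\qquad v=1+\delta^2,\qquad C_\gamma=I-\gamma\gamma^T/v .$$
By Gaussian conditioning,
$$r\sim N(0,vI),\quad\text{and } X-r\gamma^T/v\text{ is independent of } r \text{ with i.i.d. }N(0,C_\gamma)\text{ rows}.\tag{2}$$

Complete $u=r/\|r\|_2$ to an orthogonal matrix $[u\ U]$ by a fixed measurable rule. Set $z=X^Tu$ and $G=U^TX$, so that $(r,z,G)$ determines $X$. Given $r$, we have $z\sim N(\|r\|_2\gamma/v,C_\gamma)$. The matrix $G$ is independent of $(r,z)$ and has i.i.d. $N(0,C_\gamma)$ rows. Also,
$$\mathrm{KL}\big(N(0,C_\gamma)\,\|\,N(0,I)\big)=\tfrac12(v^{-1}-1+\log v)\le\delta^4/4.\tag{3}$$

**Lemma 5.** *Let $Q=N(\sqrt k\gamma,I)$.*

*(i) $\mathbb E\,\mathrm{KL}(\mathcal L(z\mid r)\,\|\,Q)\le\delta^4/4+2\delta^2+k\delta^6/4$.*

*(ii) In $H^2$, the law of $(r,z,G)$ is within $C(k\delta^4+1/k)$ of the product law with $r,G$ standard and $z\sim Q$.*

*(iii) $H^2(\mathcal L(z),Q)\le C(k\delta^6+k^{-2})$.*

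*Proof.* Write $\|r\|_2=\sqrt v\chi$, where $\chi^2$ is chi-squared with $k$ degrees of freedom. In (i), the covariances contribute (3). Since $\mathbb E(\chi-\sqrt k)^2\le2$, the means contribute
$$\tfrac12\delta^2\,\mathbb E(\chi/\sqrt v-\sqrt k)^2\le\delta^2(2+k\delta^4/4).$$

For the other parts we may assume $\delta\le1/2$, because $H^2\le2$. For (ii), add to (i) the divergences of $r$ and of $G$, each at most $k\delta^4/4$. Then use $2\delta^2\le k\delta^4+1/k$.

For (iii), only the component along $\gamma$ matters. After scaling by $\sqrt v$, we must compare $\delta\chi+g$ with $N(\delta\sqrt{kv},v)$, where $g$ is an independent $N(0,1)$ variable. We compare both with $N(\delta\mathbb E\chi,1)$.

Let $\bar\chi,\bar\chi'$ be independent copies of $\chi-\mathbb E\chi$, which is 1-subgaussian by (K3). The chi-squared divergence of the first law is
$$\mathbb Ee^{\delta^2\bar\chi\bar\chi'}-1\le\mathbb Ee^{\delta^4\bar\chi^2/2}-1\le(1-\delta^4)^{-1/2}-1\le\delta^4 .$$
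Since $\sqrt{k-1}\le\mathbb E\chi\le\sqrt k$, the KL divergence of the second is at most $C(\delta^4+\delta^2/k+k\delta^6)$. Each of these three terms is at most $k\delta^6+k^{-2}$. ∎

**Lemma 6.** *Let $Y\in\mathbb R^d$, $d\le p^3$, be within $\varepsilon_1$ in TV of a Gaussian law with covariance at least $I/p$. Suppose $\|Y'-Y\|_2\le p^{-4}$ with probability at least $1-\varepsilon_2$. For an independent standard $g$, the vector $Y'+p^{-3}g$ is within $\varepsilon_1+\varepsilon_2+C/p$ of that Gaussian law.*

*Proof.* Conditioning on $(Y,Y')$ shows that $Y'+p^{-3}g$ and $Y+p^{-3}g$ are within $\varepsilon_2+1/p$. Adding $p^{-3}g$ moves the Gaussian law by at most $\sqrt d\,p^{-5}$, by (K1). ∎

We now prove the theorem. Let $\varepsilon^2=s^2(m+L^2)/n$. We may assume $\varepsilon\le1$, so $sL\le\sqrt n$.

**Encoding.** Let $k\in\{n/2,n/4\}$. For a fixed pilot $a$, apply Lemma 5(iii) to $X\Sigma^{-1/2}$ and $\gamma=\Sigma^{1/2}(\beta-a)$. Since $\mathrm{Deb}=a+\Sigma^{-1/2}z/\sqrt k$, its law is within $C(k\|\beta-a\|_2^6+k^{-2})$ of $N(\beta,\Sigma^{-1}/k)$ in $H^2$.

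Condition on $D^1$ and use (K2). In $H^2$, the pair $(D^1,Z^2)$ is then within $C(sL)^3/n^2$ of the *product* of the true law of $D^1$ and this Gaussian law.

Under that product law, the second pilot is independent of $D^1$. Its squared error is at most $CsL/n$ with probability $1-2p^{-7}$. The same argument therefore applies to $Z^1$, and the triangle inequality gives
$$H^2\big(\mathcal L(\mathrm{Enc}),N(\beta,\Sigma^{-1}/(2k))\big)\le C(sL)^3/n^2.\tag{4}$$

The sum of (4) over tasks is at most $C\varepsilon^2sL^3/n\le C\varepsilon^2$. By Lemma 6, at a cost of $C\varepsilon$ in TV, we may assume the master holds independent $Z_t\sim N(\beta_t,\Sigma_t^{-1}/n)$. Then all the $Z_t^\pm$ are independent, with laws $N(\beta_t,2\Sigma_t^{-1}/n)$.

**Thresholding.** The $\ell_4$ norm is 1-Lipschitz, and its mean on a standard $m$-vector is at most $(3m)^{1/4}$. By (K3), every noise row of $Z^+$ has $\ell_4$ norm at most $\Lambda$ with probability at least $1-1/p$. On this event, rows outside $S$ are removed and each row in $S$ has $\ell_4$ error at most $2\Lambda$. By Cauchy–Schwarz,
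$$n\sum_t\|a_t-\beta_t\|_2^4\le ns\sum_{j\in S}\sum_t(a_{tj}-\beta_{tj})^4\le16ns^2\Lambda^4\le C\varepsilon^2.\tag{5}$$

**Synthesis.** For a fixed pilot, the map $(r,z,G)\mapsto(X,y)$ sends the true law of the triple to the true data law. It sends the product law of Lemma 5(ii) to the law of $\mathrm{Syn}$. So for pilots satisfying (5), synthesis of all tasks has squared Hellinger error at most $C(\varepsilon^2+m/n)\le C\varepsilon^2$.

It follows that $(Z^+,D^-)$ is within $C\varepsilon$ in TV of a pair in which $D^-$ is real data independent of $Z^+$. For such a pair, the pilots $a_t'$ are independent of $Z^+$. By (4) with $k=n/4$, they satisfy (5) with probability at least $1-C\varepsilon$. Hence $(D^-,D^+)$ is within $C\varepsilon$ of two independent real half samples. ∎

## B Proof of Theorem 2

We may assume $s^2\psi\le n$.

**Selection.** Fix $j$. Apply the decomposition of Appendix A to $X_t\Sigma_t^{-1/2}$ with $r=y_t$. It gives, independently over $t$,
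$$\zeta_{tj}=\rho_t\chi_t+\sqrt{1-\rho_t^2}\,g_t,\qquad \rho_t=\frac{\beta_{tj}}{\sqrt{(\Sigma_t^{-1})_{jj}(1+\beta_t^T\Sigma_t\beta_t)}} .$$
Here $\chi_t$ is the norm of a standard $n$-vector, and $g_t$ is an independent $N(0,1)$ variable. Note that $|\rho_t|\ge c|\beta_{tj}|$. Expanding the fourth power gives
$$\mathbb E\zeta_{tj}^4=3+6(n-1)\rho_t^2+(n-1)(n-3)\rho_t^4 .$$
Put $\theta=\sqrt n\rho$, $\zeta=(\zeta_{tj})_{t\le m}$ and $f=\|\zeta\|_4^4$. Then $\mathbb Ef=3m$ for $j\notin S$, and in general
$$\mathbb Ef\ge3m+3\|\theta\|_2^2+\tfrac12\|\theta\|_4^4 .$$

As a function of the underlying Gaussians, $f$ has gradient norm $4\|\zeta\|_6^3$. The function $\|\zeta\|_6$ is 1-Lipschitz, with mean at most $\|\theta\|_4+Cm^{1/6}$. So (K3) gives
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big(\sqrt m+\|\theta\|_4^3+q^{3/2}\big).$$
Take $q=2L$ and apply Markov's and Young's inequalities. With probability at least $1-p^{-2}$,
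$$|f-\mathbb Ef|\le C_1\psi+\tfrac14\|\theta\|_4^4 ,$$
where $C_1\ge1$ is absolute. Choose $C_0=2C_1$.

With probability $1-C/p$, this holds for all $j$, nothing is clipped, and rounding changes each $f$ by less than one. On that event $\hat S\subseteq S$, and every unselected row satisfies $\|\theta\|_2^2+\|\theta\|_4^4\le C\psi$. Therefore
$$\sum_t\|\beta_{t,\hat S^c}\|_2^2\le\frac{Cs\psi}n,\qquad \sum_t\|\beta_{t,\hat S^c}\|_2^4\le\frac{Cs^2\psi}{n^2}.\tag{6}$$

**Resampling.** Fix $T\subseteq S$. The matrix $\tilde X_t$ is standard and independent of $X_{t,T}$. For a deterministic vector $\alpha_t$ we can write
$$y_t=X_{t,T}\alpha_t+r_t,\qquad r_t=\tilde X_t\gamma_t+\epsilon_t,\qquad \delta_t:=\|\gamma_t\|_2\le\sqrt K\|\beta_{t,T^c}\|_2 .$$

Let $\mathcal G_T$ be generated by $(y_t,X_{t,T},V_t^T\tilde X_t)_{t\le m}$, and let $U_t$ complete $V_t$ to an orthonormal basis. By (2), given $\mathcal G_T$, the matrices $U_t^T\tilde X_t$ are independent and Gaussian. Their means are $U_t^Tr_t\gamma_t^T/(1+\delta_t^2)$, and their rows are independent with covariance $C_{\gamma_t}$. The master replaces these matrices by standard ones.

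Since $(I-P_T)r_t=(I-P_T)y_t$ lies in the span of $V_t$, we have $\|U_t^Tr_t\|_2\le\|P_Tr_t\|_2$. By (3), the conditional KL divergence of the replacement is at most
$$\kappa_T=\sum_t\big(n\delta_t^4+\delta_t^2\|P_Tr_t\|_2^2\big).$$
The variables $\|P_Tr_t\|_2^2/(1+\delta_t^2)$ are independent $\chi^2_{|T|}$, and $\delta_t\le C$. Apply (K6) with $x=s+L$ and take a union bound. With probability at least $1-1/p$, for all $T\subseteq S$,
$$\kappa_T\le C\Big(n\sum_t\delta_t^4+s\sum_t\delta_t^2+(s+L)\big(\textstyle\sum_t\delta_t^4\big)^{1/2}\Big).$$
By (6) and $L\le\sqrt\psi$, we get $\kappa_{\hat S}\le Cs^2\psi/n$ with probability $1-C/p$.

The choice of $\hat S$ does not disturb these conditional laws. Since $y_t$ lies in the span of $V_t$, all first-round messages are $\mathcal G_T$-measurable, and so $\{\hat S=T\}\in\mathcal G_T$. Conditioning on $\mathcal G_T$ on this event and summing over $T$ gives
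$$\mathrm{TV}(\mathcal L(D'),P_B)\le C\sqrt{s^2\psi/n}+C/p$$
when second-round messages are exact.

Finally, with probability $1-C/p$, all transmitted numbers and all entries of the $\Xi_t$ lie in $[-p,p]$. The output formula then shows that rounding moves $D'$ by at most $p^{-4}$ in Euclidean norm. Since $P_B$ is Gaussian with covariance at least $cI$, Lemma 6 completes the proof. ∎

## C Proof of Theorem 3(a) and (b)

We construct a prior on $B$ and a test, depending on $B$, that real data pass and synthetic data fail. The difference between the two passing probabilities, minus $\mathbb P(B\notin\Theta)$, is a lower bound on the deficiency.

**Prior.** For (a), set
$$h=\min\{\lfloor s/2\rfloor,\lceil\sqrt n/m^{1/4}\rceil\},\qquad N=n,\qquad\tau=1 .$$
For (b), part (c) (proved independently in Appendix D) and a subsequence argument let us assume $sL=O(\sqrt n)$. Set
$$h=N=\lfloor s/2\rfloor,\qquad \tau^4=\frac Lm\cdot\frac n{h^2\sqrt{mL}},$$
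so that $m\tau^4=o(L)$. In both cases,
$$\tau\le1,\qquad m\to\infty,\qquad h^2/n\to0,\qquad m\tau^2h^2/n\to\infty.\tag{7}$$

Draw independent uniform $h$-subsets $S_1\subseteq[N]$ and $S_2\subseteq[p]\setminus[N]$, and let $S=S_1\cup S_2$. Set $\beta_{t,S}=\Phi\xi_t/\sqrt n$, where $\Phi=\mathrm{diag}(I_h,\tau I_h)$ and the $\xi_t$ are independent and standard. Then $\mathbb P(B\in\Theta)\to1$.

Let $W_t=X_{t,S_1}^TX_{t,S_2}/n$, so $\mathbb E\|W_t\|_F^2=h^2/n$. Let $\mathcal H=\sigma(S,\omega,\Pi)$. The next lemma shows that the master cannot predict $W_t$, even if told the support afterwards.

**Lemma 7.** *Uniformly in $t$, $\ \mathbb E\|\mathbb E[W_t\mid\mathcal H]\|_F^2=o(h^2/n)$.*

*Proof.* Fix $t$. Draw $(J,J')$ uniformly from $S_1\times S_2$, and let $w=\langle X_{t,J},X_{t,J'}\rangle/\sqrt n$. We must show that $\bar w=\mathbb E[w\mid\mathcal H,J,J']$ tends to zero in $L^2$. By Hölder's inequality,
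$$\mathbb E\bar w^2\le(\mathbb E|\bar w|)^{2/3}(\mathbb Ew^4)^{1/3},$$
and $\mathbb Ew^4\le C$. So it suffices to show $\mathbb E[\phi w]=o(1)$, uniformly over functions $|\phi|\le1$ of $(S,J,J',\omega,\Pi)$.

*Step 1: a hybrid law.* Decompose $D_t$ into $(y,z,G)$ as in Appendix A. Then $\sqrt n\,w=z_Jz_{J'}+\langle G_J,G_{J'}\rangle$. The variables $z_J,z_{J'}$ have bounded fourth moments, so we may replace $w$ by $w'=\langle G_J,G_{J'}\rangle/\sqrt n$.

Now replace $G$ by an independent standard matrix before running the protocol. By (3), this costs at most $n\mathbb E\|\beta_t\|_2^4/4=O(h^2/n)$ in KL. The second moment of $w'$ is bounded under both laws. By (K1), $\mathbb E[\phi w']$ changes by $o(1)$. We work under the hybrid law from now on.

*Step 2: the messages.* Split $G=[G^1\ G^2]$ after column $N$. In case (a), let $\mathcal F=\sigma(\omega,y,z,G^1)$. In case (b), also include the other workers' data in $\mathcal F$. In either case, the $b$ bits $M$ sent by worker $t$ are determined by $\mathcal F$ and $G^2$. This is where (a) uses that there is only one round.

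Let $\bar G=\mathbb E[G^2\mid\mathcal F,M]$. Given $\mathcal F$, apply (K4) to the unit linear functionals in the directions of the possible values of $\bar G$. This gives $\mathbb E[\|\bar G\|_F\mid\mathcal F]\le\sqrt{2b}$. By (K5), the matrix $\bar W=(G^1)^T\bar G/\sqrt n$ therefore satisfies $\mathbb E\|\bar W\|_F\le C\sqrt b$.

Let $q$ be the conditional law of $(J,J')$ given $\mathcal F$. For $\Upsilon>1$, define
$$\mathcal A=\Big\{q(J,J')\le\frac{\Upsilon}{N(p-N)}\Big\},\qquad \mathcal I=I(J,J';\mathcal F).$$
The pair $(J,J')$ is marginally uniform, and the negative part of an information density has mean at most one. Markov's inequality gives $\mathbb P(\mathcal A^c)\le(\mathcal I+1)/\log\Upsilon$.

The variable $\phi1_{\mathcal A}$ is determined by $M$ and by variables that, jointly with $\mathcal F$, are independent of $G^2$. Hence $\mathbb E[\phi w'1_{\mathcal A}]=\mathbb E[\phi\bar W_{JJ'}1_{\mathcal A}]$. Also, $(J,J')$ and $M$ are independent given $\mathcal F$. By Cauchy–Schwarz,
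$$|\mathbb E[\phi w']|\le\frac{\Upsilon\,\mathbb E\sum_{j,l}|\bar W_{jl}|}{N(p-N)}+\mathbb P(\mathcal A^c)^{1/2}\le C\Upsilon\sqrt{\frac b{Np}}+\sqrt{\frac{\mathcal I+1}{\log\Upsilon}}.\tag{8}$$

*Step 3: the information.* Under the hybrid law, $G^1$ and $\omega$ are independent of $(J,J')$ and the other generators of $\mathcal F$. Those variables keep their original joint law. So we may bound $\mathcal I$ using the original data.

In case (a), $\mathcal I\le I(J,J';D_t)$. Reveal $S\setminus\{J,J'\}$ and the coefficients there, which carries information at most $\log4$ about $(J,J')$. Subtract their contribution from $y_t$. Given the design and $(J,J')$, the remainder has law
$$N\big(0,\ I+(X_JX_J^T+X_{J'}X_{J'}^T)/n\big).$$
By (K1), its expected divergence from $N(0,I)$ is at most one. Thus $\mathcal I\le\log4+1$. Taking $\Upsilon=(np/b)^{1/4}$ makes (8) tend to zero.

In case (b), $S_1$ is deterministic, so $J$ is independent of $(J',D)$. Reveal $S\setminus\{J'\}$ and the coefficients there in all tasks. The same calculation gives $\mathcal I\le\log2+m\tau^4=o(L)$. Taking $\Upsilon=p^{\eta/4}$ makes (8) tend to zero. ∎

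**Posterior.** Put $\hat\Sigma_t=X_{t,S}^TX_{t,S}/n$ and $\varrho_t=\|\hat\Sigma_t-I\|_{\rm op}$. By (K5), $\mathbb E\varrho_t^4\le Ch^2/n^2$. Given $(S,D,\omega)$, the $\xi_t$ are independent Gaussians, with means $\mu_t$ depending on $(S,D_t)$ and covariances
$$\Omega_t=(I+\Phi\hat\Sigma_t\Phi)^{-1}\preceq I .$$
Block inversion gives $\Omega_{t,12}=-\tau(I+\hat\Sigma_{t,11})^{-1}W_t\,\Omega_{t,22}$. The two outer matrices are within $\varrho_t$ of $I/2$ and $I/(1+\tau^2)$, and $\|W_t\|_{\rm op}\le\varrho_t$. With $\kappa=\tau/(2+2\tau^2)$, it follows that
$$\|\Omega_{t,12}+\kappa W_t\|_{\rm op}\le2\tau\varrho_t^2.\tag{9}$$

Let $\bar g=\mathbb E\|W_t\|_*$ be the expected nuclear norm. We have $\mathbb E\|W_t\|_*^2\le h^3/n$. Hölder's inequality gives $h^2/n\le\bar g^{2/3}(h\,\mathbb E\varrho_t^4)^{1/3}$. Thus $\bar g\asymp h^{3/2}/\sqrt n$.

Let $\bar v=\mathbb E\,\mathrm{tr}\,\Omega_t$. The trace is $\sqrt{2h/n}$-Lipschitz in $X_{t,S}$, so its variance is at most $2h/n$.

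**Test.** For orthogonal $h\times h$ matrices $O_t$ and vectors $x_t$, define
$$Q(O,x)=\sum_t\big\|[I\ \ O_t](\xi_t-x_t)\big\|_2^2 .$$
Let $O$ be any function of $(S,D,\omega)$. Conditionally on these variables, $Q(O,\mu)$ has mean $\sum_t(\mathrm{tr}\,\Omega_t+2\langle O_t,\Omega_{t,12}\rangle)$ and variance at most $8mh$. By (9),
$$Q(O,\mu)=m\bar v-2\kappa\sum_t\langle O_t,W_t\rangle+O_P\big(\sqrt{mh}+m\tau h^2/n\big).\tag{10}$$
By (7), the remainder is $o_P(\kappa m\bar g)$.

Given a data set, the test computes its posterior means $\mu_t$ and the orthogonal polar factors $O_t$ of its matrices $W_t$. It accepts if
$$Q(O,\mu)\le m\bar v-\kappa m\bar g .$$
For real data, $\sum_t\langle O_t,W_t\rangle=\sum_t\|W_t\|_*=m\bar g(1+o_P(1))$, by Chebyshev's inequality. By (10), real data pass with probability tending to one.

For synthetic data, the computed quantities $O',\mu'$ are $\mathcal H$-measurable. By (K7), applied given $(S,D,\omega)$, replacing $\mu'$ by the real posterior mean $\mu$ can only increase the passing probability.

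It remains to control $\sum_t\langle O_t',W_t\rangle$. By Lemma 7, its conditional mean given $\mathcal H$ is $o_P(m\bar g)$. The $D_t$ are independent given $(S,\omega)$, so by (K8) they are independent given $\mathcal H$. The expected conditional variance is therefore at most $mh^3/n=o(m^2\bar g^2)$. By (10),
$$Q(O',\mu)=m\bar v+o_P(\kappa m\bar g).$$
Synthetic data thus pass with probability tending to zero. ∎

## D Proof of Theorem 3(c)

Decrease $s$ if necessary so that $s\le\sqrt n$. We still have $sL/\sqrt n\to\infty$. Fix a large constant $\Gamma$ and put $\tau^2=\Gamma\sqrt n/s=o(L)$.

Draw a uniform tuple $J=(J_1,\dots,J_s)$ of distinct indices, and let
$$\beta_1=\beta=\frac\tau{\sqrt n}\sum_ie_{J_i},\qquad\text{so that}\qquad\delta^2=\|\beta\|_2^2=\Gamma/\sqrt n .$$
Set the other coefficient vectors to zero and absorb their data into $\omega$. Given $\omega$, the output $D_1'$ takes at most $2^b$ values.

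**Test.** Decompose a data set for task 1 into $(y,z,G)$, using a fixed $u$ if $y=0$. Put $w(j,l)=\langle G_j,G_l\rangle/\sqrt n$. The test accepts if all of the following hold:

- (T1) $w(j,j)\le2\sqrt n$ for all $j$, and $|w(j,l)|\le L$ for all $j\ne l$.
- (T2) $\frac1{s(s-1)}\sum_{i\ne i'}w(J_i,J_{i'})^2\le\Gamma$.
- (T3) $Y:=\frac1s\sum_{i\ne i'}w(J_i,J_{i'})\le-\Gamma/2$.

For real data, the rows of $G$ have covariance $C_\beta\preceq I$. For $i\ne i'$, the variable $w(J_i,J_{i'})$ has mean $-(1+o(1))\Gamma/s$ and variance at most two.

Bernstein's inequality and a union bound give (T1) with probability $1-o(1)$. By Markov's inequality, (T2) fails with probability at most $3/\Gamma$. Finally, $\mathbb EY=-(1+o(1))\Gamma$, and the variance formula for Gaussian quadratic forms gives $\mathrm{Var}\,Y\le2$. So real data pass with probability at least $1-C/\Gamma-o(1)$.

No fixed data set passes for independent indices. This is a quantitative form of the classical fact that conditionally i.i.d. variables cannot be negatively correlated.

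**Lemma 8.** *Let $J_1,\dots,J_s$ be i.i.d. from a law $\pi$ with $\pi^*:=\max_j\pi_j=o(1/n)$. Uniformly over fixed data sets, the passing probability is at most $C/\sqrt\Gamma+o(1)$.*

*Proof.* We may assume (T1). Let $\nu=\mathbb Ew(J_1,J_2)^2$.

Suppose $\nu>2\Gamma$. The kernel $w(j,l)^21_{j\ne l}$ is bounded by $L^2$ and has mean at least $2\Gamma-4n\pi^*$. By (K9), its average over pairs has variance $O(L^4/s)=o(1)$. So (T2) fails with probability $1-o(1)$.

Suppose $\nu\le2\Gamma$. The kernel $w$ defines a positive semidefinite operator $\mathcal W$ on $L^2(\pi)$ with norm at most $\sqrt\nu$. Thus
$$\mathbb EY=(s-1)\langle1,\mathcal W1\rangle\ge0,\qquad\|\mathcal W1\|^2\le\sqrt\nu\,\langle1,\mathcal W1\rangle .$$
By (K9), $\mathrm{Var}\,Y\le4\sqrt\nu\,\mathbb EY+2\nu$. Chebyshev's inequality gives
$$\mathbb P(\text{T3})\le\frac{4\sqrt\nu\,\mathbb EY+2\nu}{(\mathbb EY+\Gamma/2)^2}\le\frac{2\sqrt\nu}\Gamma+\frac{8\nu}{\Gamma^2}\le\frac C{\sqrt\Gamma}.\qquad∎$$

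We now show that choosing among $2^b$ data sets is of little help.

**Step 1: independent indices.** By Lemma 5(i), at a cost of $o(1)$ in TV we may take $z\sim N(\sqrt n\beta,I)$ given $(y,J)$. The law of $y$ does not depend on $J$. So, given $(y,z)$, the indices are i.i.d. from $\pi_j\propto e^{\tau z_j}$, conditioned on being distinct.

With probability $1-o(1)$ we have $\|z\|_\infty\le3\sqrt L$. Then
$$\pi^*\le p^{-1}e^{6\tau\sqrt L}=p^{-1+o(1)}=o(1/n).$$
Fix such $(y,z)$, and fix $\omega$. All estimates below are uniform in these values.

Dropping the conditioning on distinctness costs at most $s^2\pi^*=o(1)$. When indices repeat, let $G$ be standard. From now on, $\mathbb E$ refers to the reference law in which $J\sim\pi^{\otimes s}$ and $G$ is an independent standard matrix. The density $\ell$ of the actual law is $1$ when indices repeat, and otherwise
$$\ell=(1+\delta^2)^{(n-1)/2}e^{-\|G\beta\|_2^2/2}.$$
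Direct integration gives $\mathbb E[\ell\mid J]=1$ and $\mathbb E\ell^2\le e^{n\delta^4/2}=e^{\Gamma^2/2}$.

**Step 2: a Lipschitz approximation of $\ell$.** Put
$$x_i=e_{J_i}-\pi,\qquad A_J=\sum_{i\ne i'}x_ix_{i'}^T,\qquad F=\frac{\langle G^TG,A_J\rangle}{s\sqrt n}.$$
For distinct indices, expanding $\|G\beta\|_2^2$ gives
$$\log\ell=-\frac\Gamma{2s\sqrt n}\Big(\sum_{i\ne i'}\langle G_{J_i},G_{J_{i'}}\rangle+\sum_i\big(\|G_{J_i}\|_2^2-(n-1)\big)\Big)-\frac{\Gamma^2}4+o(1).$$
The second sum is $O_P(\sqrt{sn})$. The first differs from $s\sqrt nF$ by
$$2(s-1)\Big\langle\sum_iG_{J_i},G\pi\Big\rangle-s(s-1)\|G\pi\|_2^2 .$$
The expected absolute value of this difference is at most $C(s^2n\pi^*+s\sqrt{sn\pi^*})=o(s\sqrt n)$. Hence $\log\ell=-\Gamma F/2-\Gamma^2/4+o_P(1)$.

Let $\bar\ell=\Gamma e^{\Gamma^2/2}$ and $f(x)=\min\{\bar\ell,e^{-\Gamma x/2-\Gamma^2/4}\}$. This function is bounded and Lipschitz, with constants depending only on $\Gamma$. Moreover,
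$$\mathbb E|f(F)-\min(\ell,\bar\ell)|=o(1),\qquad\mathbb E(\ell-\bar\ell)_+\le1/\Gamma.\tag{11}$$

**Step 3: the messages.** For each possible output $d$, let $\phi_d(J)$ indicate that $d$ passes the test. Define
$$\Psi_d(G)=\mathbb E_J[\phi_d(J)f(F)].$$
By (11) and Lemma 8, $\max_d\mathbb E\Psi_d(G)\le C/\sqrt\Gamma+o(1)$. Again by (11), the protocol passes with probability at most $\mathbb E\max_d\Psi_d(G)+1/\Gamma+o(1)$. We compare these two quantities by concentration.

The vectors $x_i$ are independent and centered, with covariance at most $\pi^*I$. So every symmetric $E$ with $\|E\|_F=1$ satisfies $\mathbb E\langle E,A_J\rangle^2\le2s^2(\pi^*)^2$. By duality and Cauchy–Schwarz, for every function $|\varphi|\le1$,
$$\|\mathbb E_J[\varphi(J)A_J]\|_F\le\sqrt2\,s\pi^* .$$
Almost everywhere,
$$\nabla\Psi_d(G)=\frac2{s\sqrt n}\,G\;\mathbb E_J[\phi_d(J)f'(F)A_J].$$
On the convex set $\{\|G\|_{\rm op}\le3\sqrt p\}$, each $\Psi_d$ is therefore Lipschitz with constant
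$$\lambda=C(\Gamma)\sqrt{p/n}\,\pi^*\le(np)^{-1/2}p^{o(1)}.$$

This set has probability $1-o(1)$, and the $\Psi_d$ are uniformly bounded. Compose them with the Euclidean projection onto the set and apply (K4):
$$\mathbb E\max_d\Psi_d\le\max_d\mathbb E\Psi_d+\lambda\sqrt{2b}+o(1).$$
Since $b\le np^{1-\eta}$, we have $\lambda\sqrt{2b}\to0$. So synthetic data pass with probability at most $C/\sqrt\Gamma+o(1)$.

We conclude that $\liminf\Delta_\infty(b)\ge1-C/\sqrt\Gamma$. Letting $\Gamma\to\infty$ finishes the proof. ∎

## E Collection of known results

**(K1) Distances.** With $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, we have $\mathrm{TV}\le H$ and $H^2\le\min\{2,\mathrm{KL},\chi^2\}$. The quantity $H^2$ is subadditive over products, and
$$|\mathbb E_Pf-\mathbb E_Qf|\le H\sqrt{2\mathbb E_Pf^2+2\mathbb E_Qf^2}.$$
For $E\succeq0$, $\mathrm{KL}(N(0,I+E)\|N(0,I))\le\|E\|_F^2/4$. For every law $Q$, $I(J;Z)\le\mathbb E\,\mathrm{KL}(\mathcal L(Z\mid J)\|Q)$.

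**(K2) Lasso** [Bickel et al., 2009; Raskutti et al., 2010]. In the model of Section 3, take $k\ge CsL$ samples and penalty $C\sqrt{L/k}$, with $C$ large. Then $\|\hat\beta-\beta\|_2^2\le C'sL/k$ with probability at least $1-C'/p-C'e^{-ck}$.

**(K3) Gaussian concentration** [Pisier, 1986]. If $g$ is standard and $f$ is $\lambda$-Lipschitz, then $\mathbb Ee^{x(f(g)-\mathbb Ef(g))}\le e^{x^2\lambda^2/2}$ for all real $x$. For locally Lipschitz $f$ and $q\ge2$,
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f\|_2\big\|_{L^q}.$$

**(K4) Selection.** For at most $2^b$ functions $f_d$, each $\lambda$-Lipschitz, (K3) implies $\mathbb E\max_d(f_d(g)-\mathbb Ef_d(g))\le\lambda\sqrt{2b}$.

**(K5) Gaussian matrices** [Vershynin, 2012]. A standard $k\times d$ matrix satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt k+\sqrt d$. If $d\le k$, then $\mathbb E\|G^TG/k-I\|_{\rm op}^4\le Cd^2/k^2$.

**(K6) Weighted chi-squares** [Laurent and Massart, 2000]. For $a_i\ge0$ and standard $g$, with probability at least $1-e^{-x}$,
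$$\sum_ia_ig_i^2\le2\sum_ia_i+3x\max_ia_i .$$

**(K7) Anderson's inequality** [Anderson, 1955]. If $Z$ is a centered Gaussian vector and $\mathcal C$ is symmetric and convex, then $\mathbb P(Z+x\in\mathcal C)\le\mathbb P(Z\in\mathcal C)$ for all $x$.

**(K8) Rectangles** [Kushilevitz and Nisan, 1997]. For fixed public randomness, the inputs producing a given transcript form a product set. Independent inputs therefore remain independent given the transcript.

**(K9) U-statistics** [Hoeffding, 1948]. For a symmetric kernel $w$ and i.i.d. $J_1,\dots,J_s$,
$$\mathrm{Var}\sum_{i\ne i'}w(J_i,J_{i'})=4s(s-1)(s-2)\,\mathrm{Var}\,\mathbb E[w(J_1,J_2)\mid J_1]+2s(s-1)\,\mathrm{Var}\,w(J_1,J_2).$$
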